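# Optimal stopping under model uncertainty: an exact representation on arbitrary filtrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal stopping of a nonnegative right-continuous process under a divergence risk measure and, more generally, under a minimum of expected losses over a compact convex-like family. Belomestny and Krätschmer reduced the divergence case to ordinary stopping problems. They assumed an Orlicz condition on the reward and a filtration that is atomless and countably generated at all positive times. We prove an exact representation on every filtration satisfying the usual conditions. It needs no integrability and holds conditionally on the initial σ-field. It uses Snell envelopes from the time $\zeta$ at which the atoms of the filtration disappear. If the initial σ-field is trivial and the filtration has no fixed discontinuities, only one real parameter, a deadline, has to be added to the known formula.

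We also prove converses for a trivial initial σ-field and a superlinear, non-entropic divergence differentiable at 1. If the terminal σ-field is infinite, atomlessness is necessary for the known formula to hold for all bounded rewards. If the terminal σ-field is atomless, or the filtration is compound Poisson, $\zeta$ is the earliest time at which Snell envelopes may be used for all bounded rewards.

## 1. Introduction

The holder of an American claim who doubts the reference model $\mathrm P$ may value a reward $X$ under several models $\mathrm Q$, charging each for its distance from $\mathrm P$. When the charge is a divergence generated by a convex function $\Phi$, the result is the optimized certainty equivalent of Ben-Tal and Teboulle [5],
$$
\rho_0^\Phi(-X)=\sup_{\mathrm Q}\Big\{\mathbb E_{\mathrm Q}[X]-\mathbb E\Big[\Phi\Big(\frac{d\mathrm Q}{d\mathrm P}\Big)\Big]\Big\}=\inf_{x\in\mathbb R}\mathbb E[\Phi^*(x+X)-x].
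$$
Average Value at Risk is the best known example. These functionals are in general not time-consistent, so dynamic programming does not apply directly to the maximization of $\rho_0^\Phi(-Y_\tau)$ over stopping times $\tau\le T$.

Xu and Zhou [20] treated a related problem for functions of a geometric Brownian motion. For general processes, Belomestny and Krätschmer [2, Theorem 3.1] proved
$$
\sup_{\tau}\rho_0^\Phi(-Y_\tau)=\inf_{x\in\mathbb R}\sup_{\tau}\mathbb E[\Phi^*(x+Y_\tau)-x].\tag{1.1}
$$
They require that $\Phi$ be superlinear, that $\sup_tY_t$ lie in the Orlicz heart of $\Phi^*$, that $\mathcal F_0$ be trivial, and that $\mathcal F_t$ be atomless and countably generated for every $t>0$. In [3] they extended the identity to concave distortions, with the same hypotheses on the filtration. These hypotheses exclude compound Poisson and finite-state Markov chain models, in which the event that nothing has happened yet is an atom.

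In this paper we remove the hypotheses on the filtration. The formula must then change, since (1.1) can fail. Let $\zeta$ be the time at which the realized scenario ceases to belong to an atom, and let $V^x$ be the Snell envelope of $\Phi^*(x+Y_t)-x$. If $\mathcal F_0$ is trivial and $\mathcal F_{t-}=\mathcal F_t$ for $0<t<T$, our representation reads
$$
\sup_{\tau}\rho_0^\Phi(-Y_\tau)=\sup_{s\in[0,T]}\min_{x\in\mathbb R}\mathbb E\Big[\big(\Phi^*(x+Y_s)-x\big)\mathbf 1_{\{s<\zeta\}}+V^x_\zeta\,\mathbf 1_{\{s\ge\zeta\}}\Big].\tag{1.2}
$$
Thus the holder fixes a deadline $s$, stops at $s$ if $\zeta$ has not yet occurred, and otherwise faces an ordinary stopping problem. For $\zeta=0$ this is (1.1).

On a general filtration the deadline is replaced by a stopping time whose behaviour matters only before $\zeta$. The result holds conditionally on $\mathcal F_0$, needs neither integrability nor superlinearity, and covers the distortions of [3]. Under the additional assumptions of Theorem 3.6 we also show that the atomlessness in (1.1) cannot be weakened and that $\zeta$ cannot be replaced by an earlier time.

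Section 2 fixes the set-up and Section 3 states the results. Section 4 relates them to earlier work, and Section 5 computes an example. The proof rests on splitting the stopping times into classes that agree until $\zeta$, which are studied in Section 6. Section 7 and the appendices contain the proofs.

## 2. The set-up

Let $0<T<\infty$ and let $(\Omega,\mathcal F,(\mathcal F_t)_{t\in[0,T]},\mathrm P)$ satisfy the usual conditions. The σ-field $\mathcal F_0$ need not be trivial, and $\mathbb E_0$ denotes conditional expectation given $\mathcal F_0$. Relations between events or random variables are meant almost surely. We write $\mathcal T$ for the set of stopping times with values in $[0,T]$. A *reward process* is a nonnegative, right-continuous, adapted process $Y$.

Let $\mathcal P$ be the space of probability measures on $[0,\infty[$ with the weak topology. A *loss family* $(\Theta,u)$ consists of a nonempty compact metric space $\Theta$ and a function $u:\Theta\times[0,\infty[\,\to\,]-\infty,\infty]$ with two properties:

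- $u$ is lower semicontinuous and bounded below;
- for $\theta_1,\theta_2\in\Theta$ and $\lambda\in\,]0,1[$ there is $\theta\in\Theta$ with $u(\theta,\cdot)\le\lambda u(\theta_1,\cdot)+(1-\lambda)u(\theta_2,\cdot)$.

Put
$$
\langle\theta,\mu\rangle=\int u(\theta,y)\,\mu(dy),\qquad R(\mu)=\min_{\theta\in\Theta}\langle\theta,\mu\rangle .
$$
Since $\delta_\theta\otimes\mu$ depends continuously on $(\theta,\mu)$, the pairing is jointly lower semicontinuous. By compactness of $\Theta$, the function $R$ is lower semicontinuous too.

For $X\ge0$, let $R_0(X)$ be $R$ evaluated at the conditional law of $X$ given $\mathcal F_0$. The set of $\mathcal F_0$-measurable $\Theta$-valued variables is denoted by $\Theta_0$. Our object is $\operatorname*{ess\,sup}_{\tau\in\mathcal T}R_0(Y_\tau)$.

**Example 2.1 (divergences).** Let $\Phi:[0,\infty[\,\to[0,\infty]$ be convex, lower semicontinuous and finite near 1. Let $\Phi^*(y)=\sup_{z\ge0}(zy-\Phi(z))$, which may be $+\infty$. Take $\Theta=[-\infty,\infty]$ and
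$$
u(x,y)=\Phi^*(x+y)-x\quad(x\in\mathbb R),\qquad u(\pm\infty,y)=\infty .
$$
For $z_1<1<z_2$ in the domain of $\Phi$ we have $u(x,y)\ge\max_{i=1,2}((z_i-1)x-\Phi(z_i))$. Hence $(\Theta,u)$ is a loss family. By Lemma A.1,
$$
R_0(X)=\rho_0^\Phi(-X):=\operatorname*{ess\,sup}\big\{\mathbb E_0[ZX-\Phi(Z)]:Z\ge0,\ \mathbb E_0Z=1,\ \Phi(Z)\in L^1\big\}.
$$
Average Value at Risk at level $\alpha\in\,]0,1[$ corresponds to $\Phi^*(y)=y^+/\alpha$. We do not assume that $\Phi$ is *superlinear*, that is, $\Phi(z)/z\to\infty$ as $z\to\infty$. So the Hellinger, total variation and reverse entropy penalties are included.

**Example 2.2 (distortions).** Let $m$ be a probability measure on $]0,1]$. Let $\Theta$ be the set of nonincreasing maps $\theta:\,]0,1]\to[0,\infty]$, modulo $m$-null sets, with convergence in $m$-measure. Put
$$
u(\theta,y)=\int\big[\theta(\alpha)+(y-\theta(\alpha))^+/\alpha\big]\,m(d\alpha).
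$$
Helly's selection theorem gives compactness, Fatou's lemma gives lower semicontinuity, and $u$ is convex in $\theta$. The quantile function minimizes the expected integrand for every $\alpha$ simultaneously. So $R$ is the $m$-mixture of Average Values at Risk, which is the form in which concave distortions are treated in [3].

We now define $\zeta$. Following Hanen and Neveu [13], call a non-null $A\in\mathcal F_t$ a *relative atom* of $\mathcal F_t$ if for each $F\in\mathcal F_t$ there is $G\in\mathcal F_0$ with $F\cap A=G\cap A$. Every $\mathcal F_t$-measurable variable then agrees on $A$ with an $\mathcal F_0$-measurable one. For trivial $\mathcal F_0$, relative atoms are ordinary atoms.

For an event $A$, write $A_r=\{\mathrm P(A|\mathcal F_r)>0\}$. This is the smallest event of $\mathcal F_r$ containing $A$. We shall use the following fact:
$$
\text{if $A$ is a relative atom of }\mathcal F_t\text{ and }r\le t,\text{ then $A_r$ is a relative atom of }\mathcal F_r.\tag{2.1}
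$$
Indeed, let $F\in\mathcal F_r$ and $F\cap A=G\cap A$ with $G\in\mathcal F_0$. Then $F\triangle G\in\mathcal F_r$ misses $A$, and so it misses $A_r$.

Let $C_t$ be the essential union of the relative atoms of $\mathcal F_t$. By (2.1), $C_t$ decreases in $t$. With $\mathbb D_n=\{kT2^{-n}:0\le k\le2^n\}$ and $\mathbb D=\bigcup_n\mathbb D_n$, set
$$
\zeta(\omega)=\inf\{q\in\mathbb D:\omega\notin C_q\}\wedge T .
$$
This is a stopping time because the filtration is right-continuous. For every $t$,
$$
\{\zeta>t\}\subseteq C_t\subseteq\{\zeta\ge t\}.\tag{2.2}
$$
In particular, for trivial $\mathcal F_0$ we have $\zeta=0$ exactly when all $\mathcal F_t$, $t>0$, are atomless.

**Example 2.3.** Consider the augmented filtration of a Lévy process. If there is a Gaussian part or the Lévy measure is infinite, the marginal laws are atomless [19, Theorem 27.4], so $\zeta=0$. Otherwise the process is compound Poisson with drift, and $\zeta=T_1\wedge T$, where $T_1$ is the first jump time. Indeed, $\{T_1>t\}$ is an atom of $\mathcal F_t$, and on its complement $T_1$ is an $\mathcal F_t$-measurable variable without atoms.

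## 3. Main results

For $\eta,\sigma\in\mathcal T$ and $\theta\in\Theta_0$, define
$$
V^\theta_\eta=\operatorname*{ess\,sup}_{\tau\in\mathcal T,\ \tau\ge\eta}\mathbb E[u(\theta,Y_\tau)\,|\,\mathcal F_\eta],\qquad
J_\eta(\sigma,\theta)=\mathbb E_0\big[u(\theta,Y_\sigma)\mathbf 1_{\{\sigma<\eta\}}+V^\theta_\eta\mathbf 1_{\{\sigma\ge\eta\}}\big].
$$
Thus $V^\theta$ is the Snell envelope of an ordinary stopping problem, and $J_\eta(\sigma,\theta)$ depends on $\sigma$ only through $\sigma\wedge\eta$.

### 3.1. Primal representation

**Theorem 3.1.** *For every loss family and every reward process,*
$$
\operatorname*{ess\,sup}_{\tau\in\mathcal T}R_0(Y_\tau)=\operatorname*{ess\,sup}_{\sigma\in\mathcal T}\ \operatorname*{ess\,inf}_{\theta\in\Theta_0}J_\zeta(\sigma,\theta).\tag{3.1}
$$
*Both sides may be infinite. For every $\sigma$ the inner infimum is attained.*

The proof is given in Section 7.3. On the event $\{\zeta=0\}\in\mathcal F_0$ we have $J_\zeta(\sigma,\theta)=V_0^\theta$, which yields the following.

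**Corollary 3.2.** *On $\{\zeta=0\}$,*
$$
\operatorname*{ess\,sup}_{\tau\in\mathcal T}R_0(Y_\tau)=\operatorname*{ess\,inf}_{\theta\in\Theta_0}\operatorname*{ess\,sup}_{\tau\in\mathcal T}\mathbb E_0[u(\theta,Y_\tau)].
$$
*In particular, let $\mathcal F_0$ be trivial and let $\mathcal F_t$ be atomless for all $t>0$. Then (1.1) holds for every reward process and every $\Phi$ from Example 2.1.*

This contains [2, Theorem 3.1] and, by Example 2.2, the minimax identity of [3, Theorem 2.2].

**Remark 3.3 (later initial times).** For $\nu\in\mathcal T$, Theorem 3.1 applies to the filtration $\mathcal F_{(\nu+t)\wedge T}$ and the process $Y_{(\nu+t)\wedge T}$. It then represents the value of the problem started at $\nu$ and conditioned on $\mathcal F_\nu$.

Suppose, for instance, that the filtration carries a Brownian motion. Its increments after $\nu$ have atomless conditional laws on $\{\nu<T\}$, so the new time $\zeta$ vanishes there. On that event we obtain the dynamic form of (1.1),
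$$
\operatorname*{ess\,sup}_{\tau\ge\nu}\rho_\nu^\Phi(-Y_\tau)=\operatorname*{ess\,inf}_{x}\operatorname*{ess\,sup}_{\tau\ge\nu}\mathbb E[\Phi^*(x+Y_\tau)-x\,|\,\mathcal F_\nu].
$$
Here $\rho^\Phi_\nu$ is defined as $\rho^\Phi_0$ with $\mathcal F_\nu$ in place of $\mathcal F_0$, and $x$ runs through the real $\mathcal F_\nu$-measurable variables.

### 3.2. Filtrations without fixed discontinuities

Consider the following condition.

**(Q)** For every bounded càdlàg martingale $M$ and every $\mathcal F_0$-measurable time $s$, we have $M_s=M_{s-}$ on $\{0<s<T\}$.

Quasi-left-continuous filtrations satisfy (Q), and so the filtrations of Lévy and Feller processes do. For trivial $\mathcal F_0$, it suffices that $\mathcal F_{t-}=\mathcal F_t$ for $0<t<T$.

**Theorem 3.4.** *Under (Q), the supremum over $\sigma$ in (3.1) may be restricted to $\mathcal F_0$-measurable times. If moreover $\mathcal F_0$ is trivial, then*
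$$
\sup_{\tau\in\mathcal T}R_0(Y_\tau)=\sup_{s\in[0,T]}\min_{\theta\in\Theta}\mathbb E\big[u(\theta,Y_s)\mathbf 1_{\{s<\zeta\}}+V^\theta_\zeta\mathbf 1_{\{s\ge\zeta\}}\big].
$$

The proof is in Section 7.4. For Example 2.1 this is (1.2). The envelopes $V^\theta$ do not depend on $s$, so the same ordinary stopping problems have to be solved as in (1.1).

### 3.3. Additive dual representation

Let $\mathcal M_0$ be the set of càdlàg martingales starting at zero. The next result carries the dual formula of Rogers [17], and its extension in [2], over to filtrations with atoms.

**Corollary 3.5.** *Let $\mathcal F_0$ be trivial, let (Q) hold, and let $\Phi$ be as in Example 2.1. Put $Z^x_t=\Phi^*(x+Y_t)-x$, and assume that $\sup_tZ^x_t$ is integrable for every real $x$. Then*
$$
\sup_{\tau\in\mathcal T}\rho_0^\Phi(-Y_\tau)=\sup_{s\in[0,T]}\min_{x\in\mathbb R}\min_{M\in\mathcal M_0}\mathbb E\Big[Z^x_s\mathbf 1_{\{s<\zeta\}}+\mathbf 1_{\{s\ge\zeta\}}\sup_{t\in[\zeta,T]}(Z^x_t-M_t+M_\zeta)\Big].
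$$

The proof is in Section 7.5.

### 3.4. Sharpness

In this subsection $\mathcal F_0$ is trivial. We use three terms.

- A time $\eta\in\mathcal T$ is *exact* for $\Phi$ if $\sup_\tau\rho_0^\Phi(-Y_\tau)=\sup_\sigma\inf_{x\in\mathbb R}J_\eta(\sigma,x)$ for all bounded reward processes. Exactness of $\eta=0$ is the identity (1.1).
- $\Phi$ is *entropic* if it differs from $(z\ln z)/\gamma$ by an affine function, for some $\gamma>0$.
- An event is *rich* if it contains events from $\mathcal F_T$ of arbitrarily small positive probability. So $\Omega$ is rich exactly when $\mathcal F_T$ is infinite modulo null sets.

**Theorem 3.6.** *Let $\mathcal F_0$ be trivial. Let $\Phi$ be as in Example 2.1, superlinear, and differentiable at 1.*

*(i) Suppose that $\Omega$ is rich. Then (1.1) holds for all bounded reward processes if and only if $\Phi$ is entropic or $\mathcal F_t$ is atomless for every $t>0$.*

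*(ii) Suppose that $\Phi$ is not entropic, and that for $t<T$ each atom of $\mathcal F_t$ is rich and contains every atom of $\mathcal F_T$. Then $\eta$ is exact if and only if $\eta\ge\zeta$.*

The assumptions on $\Phi$ cover Average Value at Risk and the penalties $z^p/p$, $p>1$. The assumption on the filtration in (ii) holds whenever $\mathcal F_T$ is atomless, and also for compound Poisson filtrations with positive jump intensity. The proof is in Section 7.7.

Finally, we identify the monetary functionals that come from loss families. Let $\mathcal P_c\subset\mathcal P$ consist of the compactly supported laws.

**Proposition 3.7.** *Let $\mathcal E:\mathcal P_c\to\mathbb R$ be nondecreasing for first-order stochastic dominance, with $\mathcal E(\mu*\delta_c)=\mathcal E(\mu)+c$ for $c\ge0$. Then $\mathcal E=R$ on $\mathcal P_c$ for some loss family if and only if $\mathcal E$ is concave on $\mathcal P_c$.*

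The proof is in Section 7.8. Concavity is also necessary for a formula of type (1.1). Let $\mathcal F_T$ be atomless. Suppose that for some set $\mathcal U$ of nondecreasing functions, the stopping value under $\mathcal E$ equals $\inf_{v\in\mathcal U}\sup_\tau\mathbb E[v(Y_\tau)]$ for all bounded rewards. Rewards that vanish before $T$ then give $\mathcal E(\mu)=\inf_{v\in\mathcal U}\int v\,d\mu$, which is concave.

## 4. Discussion

**Earlier work.** The closest results are [2] and [3]. From them we take the plan of convexifying the set of stopped laws, applying a minimax theorem, and removing the randomization. The last step is in the tradition of Dvoretzky, Wald and Wolfowitz [9]. Here it is carried out only after $\zeta$, conditionally on $\mathcal F_0$, and with lower semicontinuity in place of integrability.

The minimax theorems of [4] concern the lower Snell envelope, where the model is chosen against the holder. For lower-tail CVaR, as in [14], two suprema occur and no interchange is needed. For point processes it is classical that stopping times are deterministic before the first jump [7, Appendix A2]. Proposition 6.4 derives this property from (Q) alone, with $\zeta$ in place of the first jump.

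Concavity in the law was studied in [1], and envelope representations in the spirit of Proposition 3.7 appear in [18]. The entropic risk measure is known to be singled out by convexity of level sets within related classes [10], [6]. The last part of the proof of Theorem 3.6 is a statement of this kind, for variables that may be varied only on a given event.

**Bermudan problems.** Let the exercise dates be $0=t_0<t_1<\dots<t_n=T$, with $\mathcal F_0$ trivial and $\mathcal F_{t_1}$ atomless. For the piecewise constant filtration and reward we have $\zeta=t_1$. Theorem 3.1 gives the value
$$
\max\Big\{\rho_0^\Phi(-Y_0),\ \min_{x}\mathbb E[V^x_{t_1}]\Big\}.
$$
The date 0 has to be kept separate. Take the dates $\{0,T\}$, $Y_0=2$, and $Y_T$ equal to 0 or 3 with equal probability. For Average Value at Risk at level $3/4$ the value is 2, while the right side of (1.1) is $7/3$. So the discrete-time identity in Section 3.2 of the 2014 preprint of [2] needs this correction.

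**The outer supremum.** On a finite probability space $\zeta=T$, and (3.1) gives no reduction. A tractable formula should not be expected there.

Given positive integers $a_1,\dots,a_n$, let the information at date 1 consist of atoms of probabilities $a_i/\sum_ja_j$. Put $Y_0=0$ and $Y_1=2$, and let an independent fair coin decide whether $Y_2$ is 0 or 3. A rule that stops at date 1 with probability $\lambda$, and otherwise at date 2, has Average Value at Risk $\frac73-\frac23|\lambda-\frac12|$ at level $3/4$. Deciding whether the value is $7/3$ is therefore the NP-complete partition problem [15].

**Differentiability at 1.** This assumption cannot be dropped from Theorem 3.6(i). Take $\Phi(z)=z\ln z-z+1+|z-1|$. Then $\Phi^*$ is differentiable, $\Phi^*(y)=y$ on $[-1,1]$, and
$$
\Phi^*(y)-(\Phi^*)'(y)+1=\max\{-1,\min\{y,1\}\}.
$$
Let the filtration be trivial before $T$, let $Y$ be bounded, and let $b$ be the stopping value. Choose $c\ge0$ so that $X=Y_T+c$ has $\rho_0^\Phi(-X)=b$, and let $x$ minimize $\mathbb E[\Phi^*(x+X)-x]$.

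The first-order condition gives $x+b=\mathbb E[\Phi^*(x+X)]\in[-1,1]$, so $\Phi^*(x+b)-x=b$. Every $Y_\tau$ is dominated either by $X$ or by the constant $b$. Hence (1.1) holds, although $\zeta=T$ and $\Phi$ is not entropic.

## 5. Example

Let $T=1$, let $U$ be uniform on $]0,1[$, and let $\xi$ be an independent fair $\{0,1\}$-valued coin. The filtration reveals $U$ when it occurs and $\xi$ at time 1. Then (Q) holds and $\zeta=U$. With $y(t)=\frac94(1-t)$, put
$$
Y_t=y(t)\ \ (t<U),\qquad Y_t=2\ \ (U\le t<1),\qquad Y_1=3\xi .
$$
For Average Value at Risk at level $3/4$ and $k=-x$, the expectation in (1.2) is
$$
J(s,k)=k+\tfrac43\Big[(1-s)(y(s)-k)^++s\max\big\{(2-k)^+,\tfrac12(3-k)^+\big\}\Big].
$$
For $s\ge\frac19$ we have $J(s,1)\le\frac73$. For $s\le\frac19$ we have $J(s,y(s))\le\frac94$. Bounding the maximum below by an average gives $J(1,k)\ge\frac73$ for all $k$. So the value is $7/3$. It is attained by stopping at $U$ if $U\le\frac12$ and at time 1 otherwise.

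The right side of (1.1) is $\min_k\sup_sJ(s,k)$. Since $J(0,k)+J(1,k)\ge5$ and $J(s,\frac32)\le\frac52$, it equals $5/2$. Formula (1.1) thus overstates the value.

## 6. The stopping problem with a prescribed initial part

For $\eta,\sigma\in\mathcal T$ put
$$
\mathcal T_\eta(\sigma)=\{\tau\in\mathcal T:\tau\wedge\eta=\sigma\wedge\eta\}.
$$
For fixed $\eta$, these classes partition $\mathcal T$.

**Lemma 6.1.** *For $\theta\in\Theta_0$ we have $J_\eta(\sigma,\theta)=\operatorname*{ess\,sup}_{\tau\in\mathcal T_\eta(\sigma)}\mathbb E_0[u(\theta,Y_\tau)]$.*

*Proof.* Let $H=\{\sigma\ge\eta\}\in\mathcal F_{\sigma\wedge\eta}$. The members of $\mathcal T_\eta(\sigma)$ are the times $\sigma\mathbf 1_{H^c}+\tau'\mathbf 1_H$ with $\tau'\in\mathcal T$ and $\tau'\ge\eta$. The variables $\mathbb E[u(\theta,Y_{\tau'})|\mathcal F_\eta]$ are directed upwards, so a sequence of them increases to $V^\theta_\eta$. As $u$ is bounded below, monotone convergence gives the claim. ∎

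Let $\mu_\tau$ be the conditional law of $Y_\tau$ given $\mathcal F_0$. It belongs to the space $\mathcal L$ of $\mathcal F_0$-measurable $\mathcal P$-valued variables, which we endow with convergence in probability.

**Proposition 6.2.** *For every $\sigma\in\mathcal T$, the closure of $\{\mu_\tau:\tau\in\mathcal T_\zeta(\sigma)\}$ in $\mathcal L$ is convex.*

This gives a minimax theorem on each class.

**Proposition 6.3.** *For every $\sigma\in\mathcal T$,*
$$
\operatorname*{ess\,sup}_{\tau\in\mathcal T_\zeta(\sigma)}R_0(Y_\tau)=\operatorname*{ess\,inf}_{\theta\in\Theta_0}J_\zeta(\sigma,\theta),
$$
*and the infimum is attained.*

Under (Q) the classes have simple representatives.

**Proposition 6.4.** *Under (Q), every class $\mathcal T_\zeta(\sigma)$ contains an $\mathcal F_0$-measurable time.*

The last proposition shows that merging two classes can destroy the minimax identity. For a convex $\phi:\mathbb R\to\mathbb R$ and bounded $X$, write $h_X(x)=\mathbb E[\phi(x+X)-x]$.

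**Proposition 6.5.** *Let $\phi:\mathbb R\to\mathbb R$ be convex and nondecreasing, with $\phi(0)=0$ and $\phi(y)>y$ for $y\neq0$. Assume that $\phi$ is not of the form $(e^{\gamma y}-1)/\gamma$. Let $A\in\mathcal F_T$ be rich, and let $A^c$ contain no atom of $\mathcal F_T$. Then there is a bounded $\mathcal F_T$-measurable $X$ such that, with $X'=X\mathbf 1_{A^c}$,*
$$
\min_x\max\{h_X(x),h_{X'}(x)\}>\max\{\min h_X,\min h_{X'}\}.\tag{6.1}
$$

All these minima exist. The convex function $\phi(y)-y$ has a unique minimizer, and so it tends to infinity with $|y|$.

## 7. Proofs

### 7.1. Proof of Proposition 6.2

Fix a convergence-determining sequence $(f_j)$ of bounded continuous functions on $[0,\infty[$. Let $\tau_1,\tau_2\in\mathcal T_\zeta(\sigma)$ and $\lambda\in\,]0,1[$. It suffices to approximate $\lambda\mu_{\tau_1}+(1-\lambda)\mu_{\tau_2}$ by conditional laws from the same class.

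Put $H=\{\sigma\ge\zeta\}$. This event equals each of $\{\tau_i\ge\zeta\}$ and $\{\tau_1\wedge\tau_2\ge\zeta\}$. On $H\cap\{\tau_i<T\}$, replace $\tau_i$ by the first point of $\mathbb D_n$ strictly above it, and leave it unchanged elsewhere. The new time is $\mathcal F_{\tau_i}$-measurable and not smaller than $\tau_i$, so it is a stopping time. It lies in the same class. By right-continuity of $Y$, its conditional law converges to $\mu_{\tau_i}$ as $n\to\infty$.

We may therefore assume that on $H$ each $\tau_i$ takes values in $\mathbb D_n$ and either exceeds $\zeta$ or equals $T$. For $q\in\mathbb D_n\setminus\{T\}$ set
$$
D_q=H\cap\{\tau_1\wedge\tau_2=q\}\in\mathcal F_q .
$$
Outside these disjoint events, $\tau_1=\tau_2$. Since $D_q\subseteq\{\zeta<q\}$, (2.2) shows that $D_q$ contains no relative atom of $\mathcal F_q$.

Fix $\varepsilon>0$ and $l\in\mathbb N$, and let $\Delta_j=f_j(Y_{\tau_1})-f_j(Y_{\tau_2})$ for $j\le l$. Partition each $D_q$ into finitely many events $D\in\mathcal F_q$ on which every $\mathbb E[\Delta_j|\mathcal F_q]$ is within $\varepsilon$ of a constant. Lemma B.1 gives $B^D\subseteq D$ in $\mathcal F_q$ with $\mathrm P(B^D|\mathcal F_0)=\lambda\mathrm P(D|\mathcal F_0)$. The constants cancel, so
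$$
\big|\mathbb E_0[(\mathbf 1_{B^D}-\lambda\mathbf 1_D)\Delta_j]\big|\le\varepsilon\,\mathrm P(D|\mathcal F_0).
$$
The union $B$ of all the $B^D$ belongs to $\mathcal F_{\tau_1\wedge\tau_2}$. Hence $\tau=\tau_1\mathbf 1_B+\tau_2\mathbf 1_{B^c}$ is a stopping time in $\mathcal T_\zeta(\sigma)$. Summing over $D$ gives, for $j\le l$,
$$
\Big|\int f_j\,d\big(\mu_\tau-\lambda\mu_{\tau_1}-(1-\lambda)\mu_{\tau_2}\big)\Big|=\big|\mathbb E_0[(\mathbf 1_B-\lambda)\Delta_j]\big|\le\varepsilon .
$$
Let $\varepsilon\to0$ and $l\to\infty$. ∎

### 7.2. Proof of Proposition 6.3

Denote the left side by $v$. For $\theta\in\Theta_0$ we have $R_0(Y_\tau)\le\langle\theta,\mu_\tau\rangle=\mathbb E_0[u(\theta,Y_\tau)]$. So $v\le J_\zeta(\sigma,\theta)$ by Lemma 6.1. We construct $\theta^*\in\Theta_0$ with $J_\zeta(\sigma,\theta^*)\le v$.

Let $(O_k)$ be a countable base of $\mathcal P$. For each $k$, the essential union of the events $\{\mu_\tau\in O_k\}$, $\tau\in\mathcal T_\zeta(\sigma)$, is realized by countably many $\tau$. Collect all these times in a sequence $(\tau_n)$. Then, for each $\tau\in\mathcal T_\zeta(\sigma)$, the measure $\mu_\tau(\omega)$ lies in the closure of $\{\mu_{\tau_n}(\omega):n\in\mathbb N\}$ for almost all $\omega$.

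The function
$$
G(\omega,\theta)=\sup_n\langle\theta,\mu_{\tau_n}(\omega)\rangle
$$
is $\mathcal F_0\otimes\mathcal B(\Theta)$-measurable and lower semicontinuous in $\theta$. By the measurable projection and section theorems [8, III.44], some $\theta^*\in\Theta_0$ minimizes it almost surely. Lower semicontinuity of the pairing gives $\langle\theta^*,\mu_\tau\rangle\le G(\cdot,\theta^*)$ for every $\tau$ in the class. Therefore $J_\zeta(\sigma,\theta^*)\le G(\cdot,\theta^*)$.

Lemma B.2, applied for each $\omega$, yields
$$
G(\cdot,\theta^*)=\sup_\lambda R\Big(\sum_n\lambda_n\mu_{\tau_n}\Big),
$$
where $\lambda$ runs through the countable set of finitely supported rational probability vectors. By Proposition 6.2, each of these mixtures is the almost sure limit of a sequence $\mu_{\tau^k}$ with $\tau^k\in\mathcal T_\zeta(\sigma)$. Since $R$ is lower semicontinuous, its value at the mixture is at most $\liminf_kR_0(Y_{\tau^k})\le v$. Hence $G(\cdot,\theta^*)\le v$. ∎

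### 7.3. Proof of Theorem 3.1

Every $\sigma\in\mathcal T$ belongs to $\mathcal T_\zeta(\sigma)$. Take the essential supremum over $\sigma$ in Proposition 6.3. ∎

### 7.4. Proof of Proposition 6.4 and Theorem 3.4

We first show that for $t<T$ the event $C_t$ is null or is itself a relative atom of $\mathcal F_t$.

Let $A$ and $B$ be disjoint relative atoms of $\mathcal F_t$, and let $M_r=\mathrm P(B|\mathcal F_r)$ be càdlàg. For $r\le t$, (2.1) gives $M_r=m_r\mathbf 1_{B_r}$ with an $\mathcal F_0$-measurable $m_r\in[0,1]$. Then $M_0=m_r\mathrm P(B_r|\mathcal F_0)\le m_r$. By right-continuity, almost surely
$$
M_r\in\{0\}\cup[M_0,1]\qquad\text{for all }r\le t.
$$
The time $\inf\{r:M_r=0\}\wedge t$ is $\mathcal F_t$-measurable. So it agrees on $A$ with an $\mathcal F_0$-measurable time $s\le t$. On $A$ we have $M_t=0$, and hence $M_s=0$. On $A\cap B_0$ we also have $s>0$ and $M_{s-}\ge M_0>0$. By (Q), the event $A\cap B_0$ is null. Consequently $A_0\cap B_0$ is null.

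Now write $C_t$ as a countable disjoint union of relative atoms $A^n$. We have just seen that the events $A^n_0\in\mathcal F_0$ are disjoint. Given $F\in\mathcal F_t$, choose $G_n\in\mathcal F_0$ with $F\cap A^n=G_n\cap A^n$. Then
$$
F\cap C_t=C_t\cap\bigcup_n(G_n\cap A_0^n),
$$
which proves the claim.

Let $\sigma\in\mathcal T$. For $q\in\mathbb D\setminus\{T\}$, choose $G_q\in\mathcal F_0$ with $\{\sigma\le q\}\cap C_q=G_q\cap C_q$. Define the $\mathcal F_0$-measurable time
$$
s(\omega)=\inf\{q\in\mathbb D\setminus\{T\}:\omega\in G_q\}\wedge T .
$$
For almost every $\omega$ and all $q\in\mathbb D$ with $q<\zeta(\omega)$, we have $\omega\in C_q$. For such $q$, therefore, $\omega\in G_q$ if and only if $\sigma(\omega)\le q$. It follows that $s\wedge\zeta=\sigma\wedge\zeta$, which proves Proposition 6.4.

Since $J_\zeta(s,\cdot)=J_\zeta(\sigma,\cdot)$, Theorem 3.4 follows from Theorem 3.1. ∎

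### 7.5. Proof of Corollary 3.5

For $M\in\mathcal M_0$, optional sampling gives
$$
V^x_\zeta\le\mathbb E\Big[\sup_{t\ge\zeta}(Z^x_t-M_t+M_\zeta)\,\Big|\,\mathcal F_\zeta\Big].
$$
Conversely, the assumption forces $\Phi^*$ to be finite, hence continuous. So $Z^x$ is right-continuous, bounded below and has an integrable supremum. Its Snell envelope is then a strong supermartingale of class (D) that dominates $Z^x$. It has a Mertens decomposition $V^x=V^x_0+M-\Lambda$, with $M\in\mathcal M_0$ and $\Lambda$ nondecreasing [8, Appendix I].

For this $M$ and $t\ge\zeta$,
$$
Z^x_t-M_t+M_\zeta\le V^x_\zeta-(\Lambda_t-\Lambda_\zeta)\le V^x_\zeta .
$$
As $\{s\ge\zeta\}\in\mathcal F_\zeta$, the minimum over $M$ equals $J_\zeta(s,x)$. Now apply Theorem 3.4. ∎

### 7.6. Proof of Proposition 6.5

Assume that (6.1) fails for every $X$. We show that $\phi$ is exponential. Write $\phi'_\pm$ for its one-sided derivatives.

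Choose points $b<0<a$ at which $\phi$ is differentiable, so that $\phi'(b)<1<\phi'(a)$. Since $A^c$ is null or atomless, there is an $\mathcal F_T$-measurable $X_0$ on $A^c$, with values in $\{a,b\}$, such that $\mathbb E[\phi'(X_0)-1;A^c]=0$. The convex function
$$
k(x)=\mathbb E[\phi(x+X_0)-\phi(X_0)-x;A^c]
$$
satisfies $k(0)=k'(0)=0$, and hence $k\ge0$.

From now on $X$ is bounded, $\mathcal F_T$-measurable and equal to $X_0$ on $A^c$. Up to a common additive constant, $h_X$ and $h_{X'}$ are
$$
g_X(x)=k(x)+\mathbb E[\phi(x+X)-x;A],\qquad g_{X'}(x)=k(x)+\mathrm P(A)(\phi(x)-x).
$$
The second function vanishes at 0 and is positive elsewhere. If $\min g_X\le0$, the failure of (6.1) provides a point at which both functions are nonpositive. That point must be 0. Thus
$$
\min g_X\le0\quad\Longrightarrow\quad\mathbb E[\phi(X);A]\le0.\tag{7.1}
$$

*Step 1: $\phi<0$ on $]-\infty,0[$.* Otherwise, by convexity and monotonicity, $\phi$ vanishes on this half-line. Choose $x\in\,]0,1[$ with $k(x)<\mathrm P(A)x$. For a non-null $B\subseteq A$, let $X=1$ on $B$ and $X=-1$ on $A\setminus B$. If $\mathrm P(B)$ is small enough, then
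$$
g_X(x)=k(x)-\mathrm P(A)x+\mathrm P(B)\phi(x+1)<0 .
$$
But $\mathbb E[\phi(X);A]=\mathrm P(B)\phi(1)>0$, contrary to (7.1).

It follows that $\phi$ is strictly increasing near 0. So $\phi^{-1}$ is defined and continuous on some interval $]-\delta,\delta[$.

*Step 2: a first-order condition.* We claim that
$$
\mathbb E[\phi(X)|A]=0\quad\Longrightarrow\quad\mathbb E[\phi'_-(X)|A]\le1\le\mathbb E[\phi'_+(X)|A].\tag{7.2}
$$
If the conclusion fails, 0 does not minimize $g_X$, so $\min g_X<g_X(0)=0$. The minimum remains negative when $X$ is raised on $A$ by a small constant. By Step 1, $X\ge0$ on a non-null part of $A$, and $\phi$ is strictly increasing on $[0,\infty[$. So the raised variable has $\mathbb E[\phi(X);A]>0$, contrary to (7.1).

*Step 3: the differential equation near 0.* The function $f=\phi'_+\circ\phi^{-1}$ is nondecreasing on $]-\delta,\delta[$. Its continuity points correspond to the differentiability points of $\phi$. Split the rich event $A$ into three events with conditional probabilities $p_1,p_2,p_3>0$. By (7.2),
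$$
\sum_ip_if(v_i)=1\quad\text{whenever $\sum_ip_iv_i=0$ and $f$ is continuous at each $v_i$.}
$$

Let $N=\,]-p_3\delta,p_3\delta[$ and fix any $v_1\in N$. For almost every $v_2\in N$, the function $f$ is differentiable at $v_2$ and continuous at $v_3=-(p_1v_1+p_2v_2)/p_3$. For such $v_2$, and all small $e$ outside a countable set,
$$
p_1f(v_1+e)=1-p_3f(v_3)-p_2f(v_2-p_1e/p_2)=c+p_1f'(v_2)e+o(e),
$$
where $c$ is a constant. Monotonicity of $f$ extends this expansion to all small $e$, including $e=0$. So $f$ is differentiable at $v_1$, with $f'(v_1)=f'(v_2)$.

Any two choices of $v_1$ admit a common $v_2$. Hence $f$ is affine on $N$. In particular $\phi$ is differentiable at 0, where $\phi'(0)=1$. Thus $f(v)=1+\gamma v$ on $N$ for some $\gamma$.

*Step 4: the differential equation everywhere.* Let $\phi$ be differentiable at $y\in\mathbb R$. Choose $B\subset A$ with $\varepsilon=\mathrm P(B|A)>0$ so small that $v=-\varepsilon\phi(y)/(1-\varepsilon)$ lies in $N$. Apply (7.2) with $X=y$ on $B$ and $X=\phi^{-1}(v)$ on $A\setminus B$. This gives
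$$
\varepsilon\phi'(y)+(1-\varepsilon)(1+\gamma v)=1,
$$
that is, $\phi'(y)=1+\gamma\phi(y)$. Taking $y=a$ shows that $\gamma>0$. Since $\phi$ is locally Lipschitz and the equation holds almost everywhere, $\phi(y)=(e^{\gamma y}-1)/\gamma$. This contradicts the assumption on $\phi$. ∎

### 7.7. Proof of Theorem 3.6

Subtracting from $\Phi$ its tangent at 1 translates the variable $x$ and adds the same constant to all the values concerned. So we assume $\Phi(1)=\Phi'(1)=0$.

Then $\phi=\Phi^*$ is convex, nondecreasing and, by superlinearity, finite. It satisfies $\phi(0)=0$ and $\phi(y)\ge y$. Equality holds only for $y\in\partial\Phi(1)=\{0\}$. By biconjugation, $\Phi$ is entropic exactly when $\phi(y)=(e^{\gamma y}-1)/\gamma$ for some $\gamma>0$.

*Sufficiency.* If $\Phi$ is entropic, both sides of (1.1) equal $\gamma^{-1}\ln\sup_\tau\mathbb E[e^{\gamma Y_\tau}]$. If $\eta\ge\zeta$, then $\sigma\in\mathcal T_\eta(\sigma)\subseteq\mathcal T_\zeta(\sigma)$. Lemma 6.1 gives
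$$
\rho_0^\Phi(-Y_\sigma)\le\inf_xJ_\eta(\sigma,x)\le\inf_xJ_\zeta(\sigma,x),
$$
so $\eta$ is exact by Theorem 3.1. This proves the "if" statements in (i) and (ii).

*Necessity.* Let $\Phi$ be non-entropic and $\mathrm P(\eta<\zeta)>0$, where $\eta=0$ in case (i). Choose $t<t'<T$ with $\mathrm P(\eta\le t,\ \zeta>t')>0$, taking $t=0$ in case (i). By (2.2), the event $\{\eta\le t\}$ contains an atom $A'$ of $\mathcal F_{t'}$.

By (2.1), $A=A'_t$ is an atom of $\mathcal F_t$, and $\eta\le t$ on $A$. As $r\downarrow t$, the atoms $A'_r$ increase to an event of $\mathcal F_{t+}=\mathcal F_t$ that lies between $A'$ and $A$. Hence
$$
\mathrm P(A\setminus A'_r)\to0\qquad(r\downarrow t).\tag{7.3}
$$
The event $A$ satisfies the hypotheses of Proposition 6.5. In case (i) this is because $A=\Omega$, and in case (ii) it is assumed. Take $X$ and $X'$ from that proposition, and put $K=\|X\|_\infty$. For $r\in\,]t,t']$ define a bounded reward process by
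$$
Y_w=K\mathbf 1_A\mathbf 1_{[t,r[}(w)\quad(w<T),\qquad Y_T=X+K .
$$

The times $T$ and $t\mathbf 1_A+T\mathbf 1_{A^c}$ both belong to $\mathcal T_\eta(T)$. Their rewards are $X+K$ and $X'+K$. Since $h_{X+K}(x)=K+h_X(x+K)$, and likewise for $X'$, Lemma 6.1 gives
$$
\inf_xJ_\eta(T,x)\ge K+\min_x\max\{h_X(x),h_{X'}(x)\}.\tag{7.4}
$$

On the other hand, let $\tau\in\mathcal T$. On the atom $A'_r$ of $\mathcal F_r$, either $\tau<r$ throughout or $\tau\ge r$ throughout. In the first case $Y_\tau-K\le X'$ outside $A\setminus A'_r$. In the second case $Y_\tau-K\le X$ outside that event. Moreover, $|Y_\tau-K|\le K$ everywhere. Evaluating $h_{Y_\tau-K}$ at a fixed minimizer of $h_{X'}$ or of $h_X$, respectively, we obtain
$$
\rho_0^\Phi(-Y_\tau)\le K+\max\{\min h_X,\min h_{X'}\}+c\,\mathrm P(A\setminus A'_r),
$$
with $c$ independent of $\tau$ and $r$.

By (6.1) and (7.3), this bound is strictly smaller than the right side of (7.4) when $r$ is close to $t$. So $\eta$ is not exact. ∎

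### 7.8. Proof of Proposition 3.7

A minimum of linear functionals is concave, which proves one direction.

Conversely, let $\mathcal E$ be concave, and extend it by translation to compactly supported laws on $\mathbb R$. Let $\Theta$ be the set of nondecreasing left-continuous $\theta:\mathbb R\to\,]-\infty,\infty]$ such that
$$
\int\theta\,d\pi\ge\mathcal E(\pi)\qquad\text{for all finitely supported }\pi.\tag{7.5}
$$
Put $u(\theta,y)=\theta(y)$. The set $\Theta$ is convex, and $\theta(y)\ge y+\mathcal E(\delta_0)$ for $\theta\in\Theta$.

Give $\Theta$ the metric $\int|\arctan\theta-\arctan\theta'|\,e^{-|y|}dy$. Convergence in this metric is convergence at the continuity points of the limit, so $u$ is jointly lower semicontinuous. By Helly's theorem, every sequence in $\Theta$ has a subsequence $\theta_n$ converging in this sense to a nondecreasing left-continuous $\theta$. For finitely supported $\pi$ and all but countably many $\varepsilon>0$,
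$$
\int\theta\,d\pi\ge\int\theta(y-\varepsilon)\,\pi(dy)=\lim_n\int\theta_n(y-\varepsilon)\,\pi(dy)\ge\mathcal E(\pi)-\varepsilon .
$$
Hence $\theta\in\Theta$, and $(\Theta,u)$ is a loss family.

Rounding down to a grid of mesh $\varepsilon$ lowers $\mathcal E$ by at most $\varepsilon$. So (7.5) extends to $\mathcal P_c$, and $R\ge\mathcal E$.

Next let $\mu$ have support $y_1<\dots<y_n$. The concave function $\mathcal E$, restricted to the simplex of laws on these points, has a supergradient at the relative interior point $\mu$. That is, there are numbers $c_i$ with $\mathcal E(\pi)\le\sum_ic_i\pi(\{y_i\})$ on the simplex, with equality at $\mu$. Moving a little mass of $\mu$ from $y_i$ to $y_{i+1}$ shows that $c_i\le c_{i+1}$.

Define $\theta=c_i$ on $]y_{i-1},y_i]$, where $y_0=-\infty$, and $\theta=\infty$ beyond $y_n$. Rounding up to the points $y_i$ shows that $\theta$ satisfies (7.5). Thus $R(\mu)\le\mathcal E(\mu)$.

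Finally, round a general $\mu\in\mathcal P_c$ up to a law $\mu'$ on a grid of mesh $\varepsilon$. Then $R(\mu)\le R(\mu')\le\mathcal E(\mu')\le\mathcal E(\mu)+\varepsilon$. Let $\varepsilon\to0$. ∎

## Appendix A

The following duality goes back to [5]. A conditional version for bounded variables and strictly convex superlinear $\Phi$ is in [16]. We include a proof in the generality needed here.

**Lemma A.1.** *In Example 2.1, $R_0(X)=\rho_0^\Phi(-X)$ for every random variable $X\ge0$.*

*Proof.* Let $\mu$ be the conditional law of $X$, and put $h(x)=\int\Phi^*(x+y)\,\mu(dy)-x$. For admissible $Z$ and rational $x$, Young's inequality gives $\mathbb E_0[ZX-\Phi(Z)]\le h(x)$. The function $h$ is left-continuous by monotone convergence. Hence $\rho_0^\Phi(-X)\le\inf h=R_0(X)$.

For the converse, enumerate the rational points in the interior of the domain of $\Phi$ as $z_1,z_2,\dots$, with $z_1<1<z_2$. For $n\ge2$ put
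$$
\phi_n(y)=\max_{i\le n}(z_iy-\Phi(z_i)),\qquad h_n(x)=\int\phi_n(x+y\wedge n)\,\mu(dy)-x .
$$
Then $\phi_n\uparrow\Phi^*$ and $h_n\uparrow h$. Each $h_n$ is finite and convex, with compact sublevel sets. Hence $\min h_n\uparrow\inf h$.

The smallest minimizer $x_n$ of $h_n$ is $\mathcal F_0$-measurable. Let $Z^\pm$ be the one-sided derivatives of $\phi_n$ at $W=x_n+X\wedge n$. They take values in $\{z_1,\dots,z_n\}$ and satisfy
$$
Z^\pm W-\Phi(Z^\pm)=\phi_n(W),\qquad\mathbb E_0Z^-\le1\le\mathbb E_0Z^+ .
$$
Some convex combination $Z$ of $Z^-$ and $Z^+$, with $\mathcal F_0$-measurable weights, has $\mathbb E_0Z=1$. By convexity, $\Phi(Z)$ is bounded and $ZW-\Phi(Z)\ge\phi_n(W)$. Therefore $\rho_0^\Phi(-X)\ge\mathbb E_0[ZX-\Phi(Z)]\ge\min h_n$. Let $n\to\infty$. ∎

## Appendix B

The first statement is Maharam's lemma [12, 331B], applied to the traces of $\mathcal F_t$ and $\mathcal F_0$ on $D$. See also [13].

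**Lemma B.1.** *Let $D\in\mathcal F_t$ contain no relative atom of $\mathcal F_t$, and let $\lambda\in[0,1]$. Then there is $B\in\mathcal F_t$ with $B\subseteq D$ and $\mathrm P(B|\mathcal F_0)=\lambda\mathrm P(D|\mathcal F_0)$.*

The second is a version of Fan's minimax theorem [11] that allows infinite values.

**Lemma B.2.** *For a loss family and a sequence $(\mu_n)$ in $\mathcal P$,*
$$
\min_{\theta\in\Theta}\sup_n\langle\theta,\mu_n\rangle=\sup_\lambda R\Big(\sum_n\lambda_n\mu_n\Big),
$$
*where $\lambda$ runs through the finitely supported rational probability vectors.*

*Proof.* The inequality "$\ge$" is clear. For the other one, assume without loss of generality that $u\ge0$, and let $c$ be a real number smaller than the left side. The open sets $\{\theta:\langle\theta,\mu_i\rangle>c\}$ cover $\Theta$, so those with $i\le n$ cover it for some $n$. The set
$$
\mathcal K=\{w\in\mathbb R^n:\text{some }\theta\text{ has }\langle\theta,\mu_i\rangle\le w_i\text{ for all }i\le n\}
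$$
is convex and disjoint from $]-\infty,c]^n$. By separation, or trivially if $\mathcal K$ is empty, there is a probability vector $\lambda$ with $\lambda\cdot w\ge c$ on $\mathcal K$.

Given $\varepsilon\in\,]0,1[$, choose a rational probability vector $\lambda'\ge(1-\varepsilon)\lambda$ with positive entries. For each $\theta$, the vector $(\langle\theta,\mu_i\rangle)_{i\le n}$ either has an infinite entry or belongs to $\mathcal K$. In both cases $\sum_i\lambda'_i\langle\theta,\mu_i\rangle\ge(1-\varepsilon)c$. Hence $R(\sum_i\lambda_i'\mu_i)\ge(1-\varepsilon)c$. Since $\varepsilon$ and $c$ were arbitrary, the claim follows. ∎

## References

[1] B. Acciaio and G. Svindland. Are law-invariant risk functions concave on distributions? *Dependence Modeling* 1 (2013).

[2] D. Belomestny and V. Krätschmer. Optimal stopping under model uncertainty: randomized stopping times approach. *Ann. Appl. Probab.* 26 (2016), 1260–1295. Numbering refers to arXiv:1405.2240.

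[3] D. Belomestny and V. Krätschmer. Optimal stopping under probability distortions. *Math. Oper. Res.* 42 (2017). Numbering refers to arXiv:1506.04439.

[4] D. Belomestny, T. Hübner, V. Krätschmer and S. Nolte. Minimax theorems for American options without time-consistency. *Finance Stoch.* 23 (2019).

[5] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance* 17 (2007), 449–476.

[6] C. Blier-Wong, J.-G. Lauzier and Z. Van Oosten. An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119 (2026).

[7] P. Brémaud. *Point Processes and Queues.* Springer, 1981.

[8] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential* and *Probabilities and Potential B.* North-Holland, 1978 and 1982.

[9] A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.* 22 (1951).

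[10] P. Embrechts, T. Mao, Q. Wang and R. Wang. Bayes risk, elicitability, and the Expected Shortfall. *Math. Finance* 31 (2021).

[11] K. Fan. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39 (1953), 42–47.

[12] D. H. Fremlin. *Measure Theory, Volume 3: Measure Algebras.* Torres Fremlin, 2002.

[13] A. Hanen and J. Neveu. Atomes conditionnels d'un espace de probabilité. *Acta Math. Acad. Sci. Hungar.* 17 (1966).

[14] Y. Jeong and Y. Hong. CVaR deep optimal stopping. arXiv:2611.11332 (2026).

[15] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

[16] G. Principi and F. Maccheroni. Conditional divergence risk measures. arXiv:2211.04592 (2022).

[17] L. C. G. Rogers. Monte Carlo valuation of American options. *Math. Finance* 12 (2002), 271–286.

[18] T. Sarver. Dynamic mixture-averse preferences. *Econometrica* 86 (2018).

[19] K. Sato. *Lévy Processes and Infinitely Divisible Distributions.* Cambridge University Press, 1999.

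[20] Z. Q. Xu and X. Y. Zhou. Optimal stopping under probability distortion. *Ann. Appl. Probab.* 23 (2013), 251–282.
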